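\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\VR}{\mathbf{R}}
\newcommand{\Dsf}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{{\boldsymbol{\varepsilon}}}
\newcommand{\Cr}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the second order topological expansion\\
with multiple holes for source perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Sturm's second order topological expansion for
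several ball-shaped holes with fixed, distinct centres. The expansion
concerns volume and boundary tracking functionals constrained by
$-\Delta u+\gamma u=f_\Omega$, $\gamma\ge0$, with a piecewise constant source
and mixed boundary conditions, in dimension two or three. We express the
perturbed state exactly through one compactly supported radial function and
then expand a square. This replaces the compound layer expansion and treats
any number of holes, both dimensions and both functionals at once. We also
prove, without induction, Sturm's abstract theorem that passes from one hole
to several under uniform remainder assumptions.

In three of the four cases we obtain the expansion under the original
hypotheses. In the fourth, volume tracking in dimension three, we show that it
is false for general targets in $H^1\cap C$. There we prove it under a
condition on the target at the centres, which is also necessary if the source
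has a nonzero jump. For a target in $H^1\cap C$ the condition holds almost
everywhere, and at every point of differentiability.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the change of the cost functionals
\begin{equation}\label{eq:costs}
J_1(\Omega)=\int_\Dsf(u_\Omega-u_r)^2\,dx,\qquad
J_2(\Omega)=\int_{\Gamma_N}(u_\Omega-u_r)^2\,ds
\end{equation}
when several small balls are added to or removed from an open set
$\Omega\subset\Dsf\subset\VR^d$, $d\in\{2,3\}$. Here $u_r$ is a given target
and the state $u_\Omega$ solves
\begin{equation}\label{eq:state}
\left\{\begin{alignedat}{2}
-\Delta u_\Omega+\gamma u_\Omega&=f_\Omega&&\quad\text{in }\Dsf,\\
u_\Omega&=g&&\quad\text{on }\Gamma,\\
\partial_nu_\Omega&=h&&\quad\text{on }\Gamma_N.
\end{alignedat}\right.
\end{equation}
The coefficient $\gamma\ge0$ is constant, and $f_\Omega$ equals a constant
$f_1$ in $\Omega$ and a constant $f_2$ elsewhere.

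The first order effect of one hole is the topological derivative
\cite{SZ,GGM,NS}. Terms of higher order are commonly found by expanding the
state in compound layers \cite{MNP}. For $\gamma=0$ and one hole, Baumann,
Gangl and Sturm \cite{BGS} obtain all orders in this way for $L^2$ and $H^1$
tracking. They also show that for a ball and constant $f_1,f_2$ the expansion
of the state terminates. The topological state derivative, and its description
by a Green function, are due to Baumann, Mazari-Fouquer and Sturm \cite{BMS}.

Expansions for several holes appear in \cite{Bo,HLN} for perturbations of a
conductivity, and in \cite{CLN} for source perturbations of the Laplacian with
a Kohn--Vogelius functional. The result reproved here is due to Sturm
\cite{St} and has two parts. An abstract theorem \cite[Thm.~2.10]{St} derives
the expansion for $n$ holes from uniform expansions for one hole. The
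expansions of $J_1$ and $J_2$ \cite[Thms.~5.6, 5.7, 5.12, 5.13]{St} are then
deduced from it. That deduction uses two layers with boundary correctors,
trace and extension estimates on dilated domains, and a verification of the
hypotheses of the abstract theorem.

We prove the expansions of $J_1$ and $J_2$ directly, with none of these steps.
Our tool is a compactly supported function whose Laplacian is the difference
between the average over a ball and the Dirac mass at its centre. This is a
classical device, which gives the first order case of Pizzetti's mean value
formula with an integral remainder; see \cite[Sec.~1.2]{DV} and \cite{CHL} for
such formulas. The same function occurs in \cite{St} as the source of the
second layer. The simplification is that its potential need not be expanded: an
$L^2$ bound and the adjoint equation suffice. Remark~\ref{rem:credit} gives the
precise relation. No result of \cite{St} is used in our proofs.

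\paragraph{Contributions of this paper}
\begin{itemize}
\item one short argument for $J_1$ and $J_2$, for $d=2,3$ and for any number
of holes;
\item a counterexample to \cite[Thm.~5.7]{St} ($J_1$, $d=3$) as stated, and the
exact condition on a continuous target under which that expansion holds;
\item a proof of the abstract theorem for all $n$ from one telescoping
identity.
\end{itemize}

\subsection{Overview of the results}

\subsubsection{The expansion}
Let $\Omega_\beps$ have holes of radii $\eps_i$ and volumes $t_i$ at fixed,
distinct points $x_1,\dots,x_n\in\Dsf\setminus\partial\Omega$. Assume
$u_r\in L^2(\Dsf)\cap C(\Dsf)$ for $J_1$ and $u_r\in L^2(\Gamma_N)$ for $J_2$.
These classes contain the ones used in \cite{St}. Write $\ip{\cdot}{\cdot}$ for
the corresponding $L^2$ product and put $r:=u_\Omega-u_r$.
Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:main}
\begin{split}
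J(\Omega_\beps)=J(\Omega)&+\sum_{i=1}^n t_i\,2\ip{r}{d_{x_i}u_\Omega}
+\sum_{i=1}^n\frac{\eps_i^{2-d}t_i^2}{2}\,2\ip{r}{d^2_{x_i}u_\Omega}\\
&+\frac12\sum_{i,j=1}^n t_it_j\,2\ip{d_{x_i}u_\Omega}{d_{x_j}u_\Omega}
+\Cr(\beps),
\end{split}
\end{equation}
where $d_xu_\Omega$ and $d_x^2u_\Omega$ are the topological state derivatives.
\begin{itemize}
\item If $d=2$ or $J=J_2$, then $\Cr(\beps)=o(t_1^2+\dots+t_n^2)$.
\item If $d=3$ and $J=J_1$, the same is true under condition \eqref{eq:cond}
on $u_r$ at the centres. Differentiability at the centres is sufficient.
\item The condition is necessary when $f_1\ne f_2$. It fails for the Lipschitz
target $u_r(y)=|y-x_1|$.
\end{itemize}

\subsubsection{The proof}
With $S$ the solution operator and $k_i$ an explicit function supported in the
$i$-th ball, we show that
\[
u_{\Omega_\beps}-u_\Omega=\sum_{i=1}^n t_i\,(d_{x_i}u_\Omega+e_i),
\qquad e_i=\pm(f_1-f_2)(\gamma Sk_i-k_i).
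\]
We insert this identity into $J$. In the quadratic term the $e_i$ are
negligible, because $k_i\to0$ in $L^2$. In the linear term they produce
$\int k_i\,\Delta p$, where $p$ is the adjoint state, and this gives the second
sum in \eqref{eq:main}.

\paragraph{Notation}
Throughout, $d\in\{2,3\}$ and $\Dsf\subset\VR^d$ is a bounded Lipschitz
domain. The sets $\Gamma,\Gamma_N\subset\partial\Dsf$ are disjoint and
relatively open, their closures cover $\partial\Dsf$, and $\Gamma\ne\emptyset$
if $\gamma=0$. The datum $g$ is the trace on $\Gamma$ of a function in
$H^1(\Dsf)$, and $h\in L^2(\Gamma_N)$. Functions in $H^1_\Gamma(\Dsf)$ have
zero trace on $\Gamma$. We write $B_\eps(x)$ for an open ball, $|B_\eps|$ for
its volume and $B:=B_1(0)$. The fundamental solution of $-\Delta$ is $E$.

\section{Topological derivatives for several holes}

\subsection{Perturbed sets and derivatives}
We use the notions of \cite[Sec.~2]{St}.

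\begin{definition}
For an open set $\Omega\subset\Dsf$ and $x\in\Dsf\setminus\partial\Omega$ let
\[
\Omega_\eps(x):=\begin{cases}
\Omega\setminus\overline{B_\eps(x)}&\text{if }x\in\Omega,\\
\Omega\cup B_\eps(x)&\text{if }x\notin\overline\Omega,
\end{cases}
\qquad
\sigma_\Omega(x):=\begin{cases}
-1&\text{if }x\in\Omega,\\ 1&\text{if }x\notin\overline\Omega.
\end{cases}
\]
For distinct $x_1,\dots,x_n\in\Dsf\setminus\partial\Omega$ and
$\beps=(\eps_1,\dots,\eps_n)$, the set $\Omega_\beps$ results from making all
$n$ perturbations. We put $t_i:=|B_{\eps_i}|$ and $|t|^2:=\sum_it_i^2$.
\end{definition}

Radii are always so small that the closed balls are disjoint and lie in
$\Dsf\setminus\partial\Omega$. Landau symbols refer to $\max_i\eps_i\to0$ with
fixed centres. No relation between the radii is assumed.

\begin{definition}\label{def:DJ}
For a shape functional $J$ and distinct $x,z\in\Dsf\setminus\partial\Omega$ set
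\begin{align*}
DJ(\Omega)(x)&:=\lim_{\eps\searrow0}
\frac{J(\Omega_\eps(x))-J(\Omega)}{|B_\eps|},\\
D^2J(\Omega)(x,z)&:=\lim_{\eps\searrow0}
\frac{DJ(\Omega_\eps(z))(x)-DJ(\Omega)(x)}{|B_\eps|}.
\end{align*}
Given a scale $\ell(\eps)=o(|B_\eps|)$, the diagonal terms are the coefficients
in
\begin{equation}\label{eq:one}
\begin{split}
J(\Omega_\eps(x))=J(\Omega)&+|B_\eps|\,DJ(\Omega)(x)
+\ell(\eps)\,D^{\frac32}J(\Omega)(x,x)\\
&+\frac{|B_\eps|^2}{2}\,D^2J(\Omega)(x,x)+o(|B_\eps|^2).
\end{split}
\end{equation}
\end{definition}

\subsection{From one hole to several for abstract functionals}
This subsection is not needed for $J_1$ and $J_2$. A remainder depending on
$(\Omega,\eps)$ is \emph{uniformly} $O(\phi(\eps))$ if the following holds for
each $\Omega$ and each finite set of further centres. There are $C,\zeta>0$
such that the remainder is bounded by $C\phi(\eps)$ whenever $\Omega$ is given
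holes at these centres and all radii, including $\eps$, are at most $\zeta$.
It is uniformly $o(\phi(\eps))$ if every $C>0$ is admissible for some $\zeta$.

\begin{theorem}[{\cite[Thm.~2.10]{St}}]\label{thm:abstract}
Suppose that for every open $\Omega\subset\Dsf$ and all
$x,y,z\in\Dsf\setminus\partial\Omega$ with $z\notin\{x,y\}$ the following hold
with uniform remainders:
\begin{itemize}
\item[(A1)] the expansion \eqref{eq:one};
\item[(A2)] $DJ(\Omega_\eps(z))(x)=DJ(\Omega)(x)+|B_\eps|\,D^2J(\Omega)(x,z)
+o(|B_\eps|)$;
\item[(A3)] $D^{\frac32}J(\Omega_\eps(z))(x,x)=D^{\frac32}J(\Omega)(x,x)
+O(|B_\eps|)$;
\item[(A4)] $D^2J(\Omega_\eps(z))(x,y)=D^2J(\Omega)(x,y)+o(1)$.
\end{itemize}
Then $D^2J(\Omega)$ is symmetric, and for distinct
$x_1,\dots,x_n\in\Dsf\setminus\partial\Omega$
\begin{equation}\label{eq:multi}
\begin{split}
J(\Omega_\beps)=J(\Omega)&+\sum_i t_i\,DJ(\Omega)(x_i)
+\sum_i\ell(\eps_i)\,D^{\frac32}J(\Omega)(x_i,x_i)\\
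&+\frac12\sum_{i,j}t_it_j\,D^2J(\Omega)(x_i,x_j)+o(|t|^2).
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
As in \cite{St}, we make the holes one at a time. Let $\Omega^m$ carry the
first $m$ holes, and put
$\Lambda_iF(\Omega):=F(\Omega_{\eps_i}(x_i))-F(\Omega)$. Then
\begin{equation}\label{eq:tele}
F(\Omega^m)=F(\Omega)+\sum_{i\le m}\Lambda_iF(\Omega^{i-1}).
\end{equation}
Using this for $F=J$ and then for $F=\Lambda_jJ$ gives the identity
\begin{equation}\label{eq:tele2}
J(\Omega_\beps)=J(\Omega)+\sum_j\Lambda_jJ(\Omega)
+\sum_{i<j}\Lambda_i\Lambda_jJ(\Omega^{i-1}).
\end{equation}
The first sum is expanded by (A1). For the second, apply $\Lambda_i$ to (A1) at
$x_j$ and use (A2)--(A4):
\begin{align*}
\Lambda_i\Lambda_jJ(\Omega^{i-1})
&=t_j\bigl(t_i\,D^2J(\Omega^{i-1})(x_j,x_i)+o(t_i)\bigr)
+\ell(\eps_j)\,O(t_i)+o(t_j^2)\\
&=t_it_j\,D^2J(\Omega)(x_j,x_i)+o(|t|^2).
\end{align*}
In the last step $\Omega^{i-1}$ was replaced by $\Omega$ using \eqref{eq:tele}
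and (A4). For two holes of equal radius, this formula and
$\Lambda_1\Lambda_2=\Lambda_2\Lambda_1$ give the symmetry. Now
\eqref{eq:tele2} is \eqref{eq:multi}.
\end{proof}

\subsection{Auxiliary results: a radial kernel and interior regularity}

\begin{definition}\label{def:k}
Let $k(y):=0$ for $|y|\ge1$ and
\[
k(y):=\frac1{d|B|}\int_{|y|}^1(\tau^{1-d}-\tau)\,d\tau\qquad\text{for }0<|y|<1.
\]
For a centre $x$ and a function $\varphi$ continuous near $x$ we put
\[
k_\eps(y):=\eps^{2-d}k\Bigl(\frac{y-x}{\eps}\Bigr),\qquad
\mu_\eps:=\frac{\chi_{B_\eps(x)}}{|B_\eps|},\qquad
\omega_x(\varphi,\eps):=\int_Bk(y)\bigl(\varphi(x+\eps y)-\varphi(x)\bigr)\,dy .
\]
\end{definition}

\begin{lemma}\label{lem:k}
Let $\eps,\rho>0$ and $1\le s<\frac d{d-1}$.
\begin{itemize}
\item[(a)] The function $k_\eps-k_\rho$ is $C^1$ with Lipschitz gradient, and
$\Delta(k_\eps-k_\rho)=\mu_\eps-\mu_\rho$.
\item[(b)] We have $\|k_\eps\|_{L^2}=O(\eps^{2-d/2})$ and $k_\eps\to0$ in
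$W^{1,s}(\VR^d)$.
\item[(c)] If $\varphi$ is continuous near $x$, then
\[
\int k_\eps\varphi\,dy
=\eps^2\Bigl(\frac{\varphi(x)}{2(d+2)}+\omega_x(\varphi,\eps)\Bigr),
\qquad \omega_x(\varphi,\eps)=o(1).
\]
If moreover $\varphi$ is differentiable at $x$, then
$\omega_x(\varphi,\eps)=o(\eps)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{ad (a):} Away from $x$ we have $\nabla k_\eps=N_\eps-N_0$, where
\[
N_\eps(y):=\frac{y-x}{d|B|\max\{\eps,|y-x|\}^d},\qquad \eps\ge0.
\]
For $\eps>0$ the field $N_\eps$ is Lipschitz and
$\operatorname{div}N_\eps=\mu_\eps$. The singular part $N_0$ cancels in
$\nabla(k_\eps-k_\rho)=N_\eps-N_\rho$, and near $x$ the difference
$k_\eps-k_\rho$ is a quadratic polynomial.

\emph{ad (b):} The singularity of $k$ is logarithmic for $d=2$ and of order
$|y|^{-1}$ for $d=3$, and $|\nabla k|\le C|y|^{1-d}$. Hence
$k\in L^2\cap W^{1,s}$. Scaling multiplies the $L^2$ norm by $\eps^{2-d/2}$ and
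the $L^s$ norm of the gradient by $\eps^{1-d+d/s}$. Both exponents are
positive, and $s<2$.

\emph{ad (c):} Polar coordinates and Fubini's theorem give, for $\alpha\ge0$,
\begin{equation}\label{eq:moment}
\int_Bk(y)|y|^\alpha\,dy
=\int_0^1(\tau^{1-d}-\tau)\frac{\tau^{d+\alpha}}{d+\alpha}\,d\tau
=\frac{d}{(\alpha+2)(\alpha+d)(\alpha+d+2)}.
\end{equation}
The case $\alpha=0$ and a change of variables yield the formula. The two
estimates follow from $k\in L^1$ and $\int_Bk(y)\,y\,dy=0$.
\end{proof}

The only regularity theory needed is the following classical fact.

\begin{lemma}\label{lem:reg}
Let $v\in L^1_{loc}(\Dsf)$. If $\Delta v\in L^2_{loc}(\Dsf)$, then
$v\in C(\Dsf)$. If $\Delta v\in L^\infty_{loc}(\Dsf)$, then $v\in C^1(\Dsf)$.
\end{lemma}

\begin{proof}
On a ball $B'\Subset\Dsf$ the function $v+E*(\chi_{B'}\Delta v)$ is harmonic,
hence smooth by Weyl's lemma. The convolution is continuous for an $L^2$
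density, since $E\in L^2_{loc}$ for $d\le3$. It is $C^1$ for a bounded density
\cite[Lemma~4.1]{GT}.
\end{proof}

\section{An exact formula for the state and its topological derivatives}

\subsection{The perturbed state and the first state derivative}
The form $a(v,\varphi):=\int_\Dsf\nabla v\cdot\nabla\varphi+\gamma v\varphi\,dx$
is coercive on $H^1_\Gamma(\Dsf)$. So \eqref{eq:state} has a unique weak
solution, and
\[
a(Sf,\varphi)=\int_\Dsf f\varphi\,dx\qquad\text{for all }\varphi\in H^1_\Gamma(\Dsf)
\]
defines a bounded operator $S:L^2(\Dsf)\to H^1_\Gamma(\Dsf)$. Put
$c_{\Omega,x}:=\sigma_\Omega(x)(f_1-f_2)$ and $c_i:=c_{\Omega,x_i}$. We write
$k_i,\mu_i$ for the functions of Definition~\ref{def:k} with centre $x_i$ and
radius $\eps_i$. The first topological state derivative \cite{BMS} is
\[
d_xu_\Omega:=\lim_{\eps\searrow0}\frac{u_{\Omega_\eps(x)}-u_\Omega}{|B_\eps|}.
\]

\begin{theorem}\label{thm:state}
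\begin{itemize}
\item[(a)] For $\overline{B_\eps(x)}\subset\Dsf$ the function
$G_x:=S\mu_\eps+k_\eps-\gamma Sk_\eps$ does not depend on $\eps$.
\item[(b)] We have
\begin{equation}\label{eq:exact}
u_{\Omega_\beps}-u_\Omega=\sum_{i=1}^nt_i\,(c_iG_{x_i}+e_i),\qquad
e_i:=c_i(\gamma Sk_i-k_i),
\end{equation}
and $e_i\to0$ in $L^2(\Dsf)$, in $L^2(\partial\Dsf)$ and in $W^{1,s}(\Dsf)$ for
$1\le s<\frac d{d-1}$. In particular $d_xu_\Omega=c_{\Omega,x}G_x$, as a limit
in each of these spaces.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{ad (a):} The function $z:=k_\eps-k_\rho$ has compact support in $\Dsf$.
By Lemma~\ref{lem:k}(a) and an integration by parts,
$z=S(-\Delta z+\gamma z)=S(\mu_\rho-\mu_\eps)+\gamma Sz$. Rearranged, this is
the claim.

\emph{ad (b):} Since $f_{\Omega_\beps}-f_\Omega=\sum_ic_it_i\mu_i$ almost
everywhere, $u_{\Omega_\beps}-u_\Omega=\sum_ic_it_iS\mu_i$. By (a) this is
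\eqref{eq:exact}. Lemma~\ref{lem:k}(b) gives $k_i\to0$ in $L^2$ and $W^{1,s}$.
Hence $Sk_i\to0$ in $H^1(\Dsf)$, and so in all three spaces. Finally, $k_i$
vanishes near $\partial\Dsf$.
\end{proof}

Letting $\eps\to0$ in $a(S\mu_\eps,\varphi)=\int\mu_\eps\varphi\,dy$ gives
$a(G_x,\varphi)=\varphi(x)$ for $\varphi\in H^1_\Gamma(\Dsf)\cap W^{1,q}(\Dsf)$,
$q>d$. Thus $G_x$ is the Green function of the mixed problem.

\begin{remark}\label{rem:credit}
For $\gamma=0$ and one hole, \eqref{eq:exact} is the explicit formula of
\cite[Sec.~2]{BGS}. For $\gamma>0$, the function $c_{\Omega,x}|B|k$ equals
$R^{(1)}_1-U^{(1)}$ in the notation of \cite{St}, and a rescaled form of
\eqref{eq:exact} for one hole is an intermediate step in the proof of
\cite[Thm.~3.16]{St}. There $\gamma Sk_\eps$ is expanded further into a layer,
a corrector and a remainder. We leave it as it is.
\end{remark}

\subsection{The second state derivative}
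A hole at $z\ne x$ changes neither $c_{\Omega,x}$ nor $G_x$. Therefore
\begin{equation}\label{eq:mixed}
d_xu_{\Omega_\eps(z)}=d_xu_\Omega,
\end{equation}
and the mixed second state derivative vanishes. On the diagonal the definition
is as follows.

\begin{definition}\label{def:second}
Let $\kappa:=\frac1{(d+2)|B|}$, so that $\kappa=\frac1{4\pi}$ for $d=2$ and
$\kappa=\frac3{20\pi}$ for $d=3$. We set
\[
d_x^2u_\Omega:=\kappa\,\bigl(\gamma\,d_xu_\Omega-c_{\Omega,x}\delta_x\bigr).
\]
In the sense of distributions this is $\kappa\,\Delta(d_xu_\Omega)$.
\end{definition}

\begin{remark}
This is the derivative that enters the expansions of \cite{St}. Its regular
part is called $\mathfrak d^2_xu_\Omega$ there. With the constants of
\cite[Sec.~4]{St}, that part solves
$(-\Delta+\gamma)z=\kappa\gamma c_{\Omega,x}\delta_x$ with homogeneous boundary
conditions, and so it equals $\kappa\gamma\,d_xu_\Omega$. The Dirac term is
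printed with the opposite sign in \cite[Defs.~4.3, 4.6]{St}. The sign above is
the one used in the proof of \cite[Lemma~5.4]{St} and in the adjoint formulas
of \cite[Thm.~5.2]{St}.
\end{remark}

\section{Expansion of the tracking functionals with several holes}

We treat the two functionals in \eqref{eq:costs} together.
\begin{itemize}
\item For $J=J_1$ let $\theta:=1$, $H:=L^2(\Dsf)$ and $u_r\in H\cap C(\Dsf)$.
\item For $J=J_2$ let $\theta:=0$, $H:=L^2(\Gamma_N)$ and $u_r\in H$.
\end{itemize}
With the product and norm of $H$ and $r:=u_\Omega-u_r$, we have
$J(\Omega)=\|r\|^2$. Terms with the factor $\theta$ are absent for $J_2$. In
both cases $\ip{r}{k_\eps}=\theta\int rk_\eps\,dy$, and we set
$\ip{r}{\delta_x}:=\theta r(x)$.

\subsection{The adjoint state}
Define $p\in H^1_\Gamma(\Dsf)$ by $a(p,\varphi)=-2\ip{r}{\varphi}$ for all
$\varphi\in H^1_\Gamma(\Dsf)$. Testing with $\varphi=Sf$ and with
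$\varphi\in C_c^\infty(\Dsf)$ gives
\begin{equation}\label{eq:dual}
2\ip{r}{Sf}=-\int_\Dsf fp\,dy\quad\text{for }f\in L^2(\Dsf),\qquad
\Delta p=\gamma p+2\theta r\quad\text{in }\Dsf.
\end{equation}

\begin{lemma}\label{lem:adjoint}
We have $u_\Omega,p\in C^1(\Dsf)$ and $\Delta p\in C(\Dsf)$. Moreover,
\[
2\ip{r}{d_{x_i}u_\Omega}=-c_i\,p(x_i),\qquad
2\ip{r}{d^2_{x_i}u_\Omega}=-\kappa c_i\,\Delta p(x_i),\qquad
2\ip{r}{e_i}=-c_i\int k_i\,\Delta p\,dy .
\]
\end{lemma}

\begin{proof}
Both $\Delta u_\Omega=\gamma u_\Omega-f_\Omega$ and $\Delta p$ lie in
$L^2(\Dsf)$, so $u_\Omega$ and $p$ are continuous by Lemma~\ref{lem:reg}. Then
$\Delta u_\Omega$ is locally bounded and $\Delta p$ is continuous, and the same
lemma gives $u_\Omega,p\in C^1(\Dsf)$.

For the first formula let $\eps_i\to0$ in
$2\ip{r}{S\mu_i}=-\int\mu_ip\,dy$. The other two follow from the first and
from \eqref{eq:dual}:
\[
2\ip{r}{d^2_{x_i}u_\Omega}=-\kappa c_i\,(\gamma p+2\theta r)(x_i),\qquad
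2\ip{r}{e_i}=-c_i\int k_i\,(\gamma p+2\theta r)\,dy. \qedhere
\]
\end{proof}

\subsection{The expansion of \texorpdfstring{$J_1$ and $J_2$}{J1 and J2}}

\begin{theorem}\label{thm:main}
Let $J$ and $u_r$ be as above, let $\Omega\subset\Dsf$ be open and let
$x_1,\dots,x_n\in\Dsf\setminus\partial\Omega$ be distinct. The remainder
$\Cr(\beps)$ in the expansion \eqref{eq:main} satisfies the following.
\begin{itemize}
\item[(a)] If $d=2$ or $J=J_2$, then $\Cr(\beps)=o(|t|^2)$.
\item[(b)] If $d=3$ and $J=J_1$, then
\begin{equation}\label{eq:rem3}
\Cr(\beps)=2\sum_{i=1}^nc_it_i\eps_i^2\,\omega_{x_i}(u_r,\eps_i)+o(|t|^2).
\end{equation}
In particular, $\Cr(\beps)=o(|t|^2)$ if
\begin{equation}\label{eq:cond}
\omega_x(u_r,\eps)=o(\eps)\qquad\text{as }\eps\searrow0
\end{equation}
at each centre $x=x_i$. If $f_1\ne f_2$, this condition is also necessary.
\end{itemize}
\end{theorem}

\begin{proof}
Insert \eqref{eq:exact} into $J$ and expand the square:
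\[
J(\Omega_\beps)-J(\Omega)
=\sum_it_i\,2\ip{r}{d_{x_i}u_\Omega}+\sum_it_i\,2\ip{r}{e_i}
+\Bigl\|\sum_it_i\,(d_{x_i}u_\Omega+e_i)\Bigr\|^2 .
\]
Since $\|e_i\|\to0$, the last term is
$\sum_{i,j}t_it_j\ip{d_{x_i}u_\Omega}{d_{x_j}u_\Omega}+o(|t|^2)$. By
Lemma~\ref{lem:adjoint}, Lemma~\ref{lem:k}(c) and
$t_i\eps_i^2=\eps_i^{2-d}t_i^2/|B|$,
\[
t_i\,2\ip{r}{e_i}
=\frac{\eps_i^{2-d}t_i^2}{2}\,2\ip{r}{d^2_{x_i}u_\Omega}
-c_it_i\eps_i^2\,\omega_{x_i}(\Delta p,\eps_i).
\]
Hence \eqref{eq:main} holds with
\[
\Cr(\beps)=-\sum_ic_it_i\eps_i^2\,\omega_{x_i}(\Delta p,\eps_i)+o(|t|^2).
\]

For $d=2$ we have $t_i\eps_i^2=O(t_i^2)$, and
$\omega_{x_i}(\Delta p,\eps_i)=o(1)$ because $\Delta p$ is continuous. For
$d=3$ we have $t_i\eps_i^3=O(t_i^2)$, and
$\Delta p+2\theta u_r=\gamma p+2\theta u_\Omega$ is $C^1$. Lemma~\ref{lem:k}(c)
therefore gives
\[
\omega_{x_i}(\Delta p,\eps_i)=-2\theta\,\omega_{x_i}(u_r,\eps_i)+o(\eps_i).
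\]
This proves (a), \eqref{eq:rem3} and the sufficiency of \eqref{eq:cond}.

For the necessity fix $i$ and take $\eps_i=\eps$ and $\eps_j=\eps^2$ for
$j\ne i$. The terms with $j\ne i$ in \eqref{eq:rem3} are $O(\eps^{10})$, and
$|t|^2=O(\eps^6)$. So $\Cr(\beps)=o(|t|^2)$ forces
$c_i\eps^5\omega_{x_i}(u_r,\eps)=o(\eps^6)$, and $c_i\neq0$.
\end{proof}

It remains to identify the coefficients with the derivatives of
Definition~\ref{def:DJ}.

\begin{corollary}[{cf.\ \cite[Thms.~5.6, 5.7, 5.12, 5.13]{St}}]\label{cor:main}
In the setting of Theorem~\ref{thm:main}, assume \eqref{eq:cond} at the centres
if $d=3$ and $J=J_1$. Then \eqref{eq:multi} holds with
\[
DJ(\Omega)(x_i)=2\ip{r}{d_{x_i}u_\Omega},\qquad
D^2J(\Omega)(x_i,x_j)=2\ip{d_{x_i}u_\Omega}{d_{x_j}u_\Omega}\quad(i\ne j),
\]
and with the following diagonal terms.
\begin{itemize}
\item[(a)] For $d=2$ we have $\ell=0$ and
\[
D^2J(\Omega)(x_i,x_i)=2\|d_{x_i}u_\Omega\|^2+2\ip{r}{d^2_{x_i}u_\Omega}.
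\]
\item[(b)] For $d=3$ we have $\ell(\eps)=\frac12\eps^{-1}|B_\eps|^2$ and
\[
D^{\frac32}J(\Omega)(x_i,x_i)=2\ip{r}{d^2_{x_i}u_\Omega},\qquad
D^2J(\Omega)(x_i,x_i)=2\|d_{x_i}u_\Omega\|^2 .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} with $n=1$ gives the diagonal terms, and it gives
$DJ(\Omega)(x)$ for every $\Omega$ and $x$. By \eqref{eq:mixed},
\[
DJ(\Omega_\eps(x_j))(x_i)-DJ(\Omega)(x_i)
=2\ip{u_{\Omega_\eps(x_j)}-u_\Omega}{d_{x_i}u_\Omega}\qquad(i\neq j).
\]
Dividing by $|B_\eps|$ and letting $\eps\to0$ gives the off-diagonal terms.
With these values \eqref{eq:main} is \eqref{eq:multi}.
\end{proof}

\subsection{The condition on the target for \texorpdfstring{$J_1$}{J1} in
dimension \texorpdfstring{$d=3$}{d=3}}
In \cite[Thm.~5.7]{St} the expansion is asserted for all
$u_r\in H^1(\Dsf)\cap C(\Dsf)$ and all centres. The argument there uses a
fourth order Taylor expansion of $p$, which this hypothesis does not provide.
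We show that the assertion is true for almost all centres, but not for all.

\begin{lemma}
Let $d=3$ and $u_r\in C(\Dsf)$. Condition \eqref{eq:cond} holds at every point
where $u_r$ is differentiable. If $u_r\in H^1(\Dsf)$, it holds at almost every
$x\in\Dsf$.
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:k}(c). For the second we use the
$L^6$-differentiability of $H^1$ functions in three variables
\cite[Sec.~6.1]{EG}: for almost every $x$,
\[
\Bigl(\int_B\bigl|u_r(x+\eps y)-u_r(x)-\eps\nabla u_r(x)\cdot y\bigr|^6\,dy
\Bigr)^{1/6}=o(\eps).
\]
Since $k\in L^2(B)$ and $\int_Bk(y)\,y\,dy=0$, H\"older's inequality gives
\eqref{eq:cond}.
\end{proof}

\begin{example}
Let $d=3$, $J=J_1$, $n=1$, $f_1\ne f_2$ and $u_r(y)=|y-x_1|^\alpha$ with
$0<\alpha\le1$. Then $u_r\in H^1(\Dsf)\cap C(\overline\Dsf)$, and
\eqref{eq:moment} gives
\[
\omega_{x_1}(u_r,\eps)=\frac{3\,\eps^\alpha}{(\alpha+2)(\alpha+3)(\alpha+5)}.
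\]
For $\alpha=1$, formula \eqref{eq:rem3} becomes
\[
\Cr(\eps)=\frac{c_1}{16\pi}|B_\eps|^2+o(|B_\eps|^2),
\]
so the asserted coefficient of $|B_\eps|^2$ is incorrect. For $\alpha=\frac12$
the remainder has the exact order $\eps^{11/2}$. Then no expansion in the
scales $\eps^3,\eps^5,\eps^6$ has remainder $o(\eps^6)$, whatever its
coefficients.
\end{example}

\section*{Conclusion}
For ball-shaped perturbations of a piecewise constant source, the second order
expansion of both tracking functionals follows from the identity
\eqref{eq:exact} and one adjoint equation. The second state derivative on the
diagonal is a multiple of the Laplacian of the first. The difference between
the two dimensions comes from the mass of $k_\eps$: it is of order $\eps^2$,
which matches the volume of the hole only for $d=2$. In dimension three, volume
tracking needs the additional condition \eqref{eq:cond}.

The argument uses that the holes are balls and that the differential operator
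does not depend on the shape. We make no claim about perturbations of its
coefficients.

\end{document}
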